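# A One-Recursion Proof of SARAH Convergence for Finite-sum Cocoercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beznosikov and Gasnikov proved that, for a strongly monotone finite sum of cocoercive operators, each outer iteration of SARAH halves the expected squared residual. Their proof bounds the search direction and its error separately, using three recursions. We prove the theorem, with the same assumptions and parameters, from one recursion whose verification is a three-line computation. The idea is to give the error a weight that decays at the same rate as the direction. No separate estimate of the accumulated error is then needed.

## 1 Introduction

We study the variational inequality (VI) without constraints,

$$
\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F(z)=\frac1n\sum_{i=1}^n F_i(z), \tag{1}
$$

for operators $F_i:\mathbb R^d\to\mathbb R^d$. Empirical risk minimization corresponds to $F_i=\nabla f_i$, and finite-sum saddle point problems correspond to $F_i=[\nabla_x g_i,-\nabla_y g_i]$.

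One value of $F$ costs $n$ component evaluations. Variance-reduced methods such as SVRG [6] and SARAH [11] pay this price only occasionally. In between, they move along an estimate $v^k$ of $F(z^k)$ built from sampled components. SVRG-type methods for VIs are analysed in [1,3], and SARAH for monotone operators without cocoercivity is considered in [12]. For $\ell$-cocoercive $F_i$ and $\mu$-strongly monotone $F$, Beznosikov and Gasnikov [2, Theorem 1] showed that $10\ell/\mu$ steps of SARAH with stepsize $2/(9\ell)$ halve $\mathbb E\|F\|^2$. This is the theorem we reprove.

The proof in [2] adapts two estimates of Nguyen et al. [11]. One says that $v^k$ decays geometrically. The other bounds the error $v^k-F(z^k)$ through the sum of all squared increments of $v^k$, which is then telescoped. The earlier last-iterate result for minimization [7] rests on the same two estimates, as does the later extension to VIs with compression [10]. The recent exposition [5] also uses the telescoped error bound. It treats minimization with a randomly chosen output and relies on function values, which problem (1) does not have.

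Our purpose is to replace this scheme by a single contraction. Adding a multiple of the squared error to a potential is a known device. It is used for PAGE [8] and, with time-dependent coefficients, for a variance-reduced Halpern iteration [4]. In those methods, random refreshes of the estimator damp the error. The inner loop of SARAH has no such damping, so we let the weight of the error decay instead. We have not found this argument in earlier work on SARAH.

## 2 Problem setup and assumptions

**Notation.** The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean, and $[n]=\{1,\dots,n\}$. Superscripts on vectors are iteration numbers, and superscripts on scalars are powers.

We work under the two assumptions of [2], with constants $\ell,\mu>0$.

**Assumption 1 (Cocoercivity).** *For every $i\in[n]$ and all $x,y\in\mathbb R^d$,*

$$
\|F_i(x)-F_i(y)\|^2\le \ell\,\langle F_i(x)-F_i(y),\,x-y\rangle .
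$$

Gradients of convex $\ell$-smooth functions have this property. Its role in games is discussed in [9].

**Assumption 2 (Strong monotonicity).** *For all $x,y\in\mathbb R^d$,*

$$
\langle F(x)-F(y),\,x-y\rangle\ge\mu\|x-y\|^2 .
$$

This is required only of the average $F$.

## 3 Main part

The method is the one analysed in [2].

> **Algorithm 1** (SARAH [11,2])
>
> **Input:** stepsize $\gamma>0$, integers $K,S\ge1$, starting point $\tilde z^0\in\mathbb R^d$.
>
> For $s=1,\dots,S$:
>
> 1. Set $z^0=\tilde z^{s-1}$, $v^0=F(z^0)$ and $z^1=z^0-\gamma v^0$.
> 2. For $k=1,\dots,K-1$, draw $i_k\in[n]$ uniformly, independently of the past, and set
> $$v^k=v^{k-1}+F_{i_k}(z^k)-F_{i_k}(z^{k-1}),\qquad z^{k+1}=z^k-\gamma v^k .$$
> 3. Set $\tilde z^s=z^K$.

Fix an outer iteration $s$ and a stepsize $0<\gamma<1/\ell$. As in [2], we also define $v^K$ by the formula in step 2, with one more independent index $i_K$. This does not affect the iterates. We write $\mathbb E_k$ for the expectation over $i_k$ given all earlier draws, which determine $z^{k-1}$, $z^k$ and $v^{k-1}$.

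Define the error and the potential by

$$
r^k=v^k-F(z^k),\qquad \Phi_k=\|v^k\|^2+w_k\|r^k\|^2,
$$

where

$$
w_k=\Big(\frac1{\gamma\ell}-1\Big)q^k,\qquad q=\exp(-\gamma\mu).
$$

The weights are positive and satisfy $1+w_k\le\frac1{\gamma\ell}$ and $w_k=q\,w_{k-1}$. These properties make the potential contract at every step.

**Lemma 1.** *Under Assumptions 1 and 2, with $0<\gamma<1/\ell$,*

$$
\mathbb E_k[\Phi_k]\le q\,\Phi_{k-1}\qquad\text{for }k=1,\dots,K .
$$

*Proof.* Let $\delta=F_{i_k}(z^k)-F_{i_k}(z^{k-1})$. Then $\mathbb E_k\delta=F(z^k)-F(z^{k-1})$, so

$$
v^k=v^{k-1}+\delta,\qquad r^k=r^{k-1}+(\delta-\mathbb E_k\delta).
$$

Since $z^k-z^{k-1}=-\gamma v^{k-1}$ and $1+w_k\le\frac1{\gamma\ell}$, Assumptions 1 and 2 give, respectively,

$$
(1+w_k)\|\delta\|^2\le-\langle\delta,v^{k-1}\rangle,
\qquad
\langle\mathbb E_k\delta,v^{k-1}\rangle\le-\gamma\mu\|v^{k-1}\|^2. \tag{2}
$$

The vector $\delta-\mathbb E_k\delta$ has conditional mean zero and second moment at most $\mathbb E_k\|\delta\|^2$. Expanding the squares in $\Phi_k$ and applying the two inequalities (2) in turn, we get

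$$
\begin{aligned}
\mathbb E_k[\Phi_k]
&\le \|v^{k-1}\|^2+w_k\|r^{k-1}\|^2+\mathbb E_k\big[\,2\langle\delta,v^{k-1}\rangle+(1+w_k)\|\delta\|^2\,\big]\\
&\le \|v^{k-1}\|^2+w_k\|r^{k-1}\|^2+\langle\mathbb E_k\delta,v^{k-1}\rangle\\
&\le (1-\gamma\mu)\|v^{k-1}\|^2+q\,w_{k-1}\|r^{k-1}\|^2\;\le\; q\,\Phi_{k-1}. \qquad\square
\end{aligned}
$$

The potential controls the residual, so the theorem follows at once. Its second statement is Theorem 1 of [2]. We allow any integer $K\ge10\ell/\mu$, since $10\ell/\mu$ need not be an integer.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $0<\gamma<1/\ell$ satisfies, for every $s$,*

$$
\mathbb E\|F(\tilde z^s)\|^2\le\Big(\exp(-\gamma\mu K)+\frac{\gamma\ell}{1-\gamma\ell}\Big)\,\mathbb E\|F(\tilde z^{s-1})\|^2. \tag{3}
$$

*In particular, for $\gamma=\frac{2}{9\ell}$ and $K\ge\frac{10\ell}{\mu}$,*

$$
\mathbb E\|F(\tilde z^s)\|^2\le\frac12\,\mathbb E\|F(\tilde z^{s-1})\|^2 .
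$$

*Proof.* By the Cauchy–Schwarz inequality,

$$
\|F(z^K)\|^2\le\big(\|v^K\|+\|r^K\|\big)^2\le\Big(1+\frac1{w_K}\Big)\Phi_K .
$$

Since $r^0=0$, we have $\Phi_0=\|F(z^0)\|^2$. Applying Lemma 1 $K$ times therefore gives

$$
\mathbb E\|F(z^K)\|^2\le\Big(1+\frac1{w_K}\Big)q^K\,\mathbb E[\Phi_0]
=\Big(q^K+\frac1{w_0}\Big)\mathbb E\|F(z^0)\|^2 ,
$$

which is (3). For the stated $\gamma$ and $K$, the factor is at most $\exp(-\frac{20}9)+\frac27<\frac17+\frac27<\frac12$. $\square$

The oracle complexity of [2] follows by the usual count.

**Corollary 1.** *Under Assumptions 1 and 2, let $\gamma=\frac2{9\ell}$, $K=\lceil10\ell/\mu\rceil$ and $0<\varepsilon^2\le\frac12\|F(\tilde z^0)\|^2$. Algorithm 1 reaches $\mathbb E\|F(\tilde z^S)\|^2\le\varepsilon^2$ within*

$$
\mathcal O\left(\Big[n+\frac\ell\mu\Big]\log_2\frac{\|F(\tilde z^0)\|^2}{\varepsilon^2}\right)
$$

*component evaluations.*

*Proof.* By Theorem 1, $S=\lceil\log_2(\|F(\tilde z^0)\|^2/\varepsilon^2)\rceil$ outer iterations suffice. Each costs $n+2(K-1)$ evaluations. $\square$

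## 4 Comparison

Two elementary ingredients of Lemma 1 come from earlier work. The use of the zero conditional mean of the error increments is from [11]. Spending half of the cross term $2\langle\delta,v^{k-1}\rangle$ on each assumption is from [2, Lemma 1].

The proofs differ in what they do with the negative term $-(\frac1{\gamma\ell}-1)\|\delta\|^2$ that this split leaves over. In [2] it is discarded, and a second argument is needed to control the error. Here it pays for the new error in the same step, while the decaying weight discounts the old error. The sum $\sum_k\mathbb E\|v^k-v^{k-1}\|^2$ never appears.

| | Proof in [2] | This proof |
|---|---|---|
| Recursions over the inner loop | three: direction, error, sum of squared increments | one: $\Phi_k$ |
| Expansions of $\lVert v^k\rVert^2$ | two | one |
| Applications of cocoercivity | two | one |
| Factor obtained at $\gamma=\frac2{9\ell}$, $K=\frac{10\ell}\mu$ | $\frac14+2\exp(-\frac{20}9)\approx0.47$ | $\frac27+\exp(-\frac{20}9)\approx0.39$ |

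The smaller factor is a by-product and does not persist for very long inner loops. At this stepsize, as $K\to\infty$, the factor in (3) tends to $2/7$, while the estimate in [2] tends to $1/4$. Since the algorithm is unchanged, we refer to [2] for experiments.
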